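# Exact Learning Theory Estimates in the RKHS Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case error of least square Tikhonov regularization in the norm of a reproducing kernel Hilbert space (RKHS), over all kernels with a given bound. The mean square sample error and the mean square total error are found exactly, for every sample size, regularization parameter and noise level. For the total error this covers the source conditions of order $\frac12\le r\le1$. The main tool is an operator inequality for the expected square of the empirical resolvent. A transportation inequality then gives confidence bounds. When $\lambda\to0$ and $m\lambda\to\infty$, the best replacement for the factor $6\log(2/\delta)$ in the main theorem of Smale and Zhou tends to $1$ at every confidence level up to $99\%$. We also find the best constant in their learning rate, which does not depend on $\delta$.

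*Key words and phrases:* Learning theory, Reproducing kernel Hilbert space, Regularization scheme, Best constant, Transportation inequality.

## 1. Introduction

The principle behind this paper is that an error estimate is understood once the examples attaining it are known. We look for such examples in kernel regression.

Let $X$ be a compact metric space and $\rho$ a probability measure on $X\times\mathbb R$ with $Ey^2<\infty$. Its **regression function** is $f_\rho(x)=E(y|x)$ and its **variance** is $\sigma_\rho^2=E(y-f_\rho(x))^2$. We write $\rho_X$ for the marginal on $X$ and $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_X}$.

Let $K$ be a **Mercer kernel** on $X$ with $K(x,x)\le\kappa^2$. Its RKHS $\mathcal H_K$ satisfies $f(x)=\langle f,K_x\rangle_K$, where $K_x=K(x,\cdot)$. The integral operator $L_Kf=\int f(x)K_x\,d\rho_X$ acts on both $L^2_{\rho_X}$ and $\mathcal H_K$, and $0\le L_K\le\kappa^2I$. Let $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ be an independent sample from $\rho$, and let $\lambda>0$.

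**Learning Scheme.**
$$f_{\mathbf z,\lambda}=\arg\min_{f\in\mathcal H_K}\Big\{\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2+\lambda\|f\|_K^2\Big\}.\tag{1.1}$$

With the expectation in place of the average, the minimizer is $f_\lambda=(L_K+\lambda I)^{-1}L_Kf_\rho$. The main theorem of Smale and Zhou [12, Theorem 1] says that if $|y|\le M$, then with confidence $1-\delta$,
$$\|f_{\mathbf z,\lambda}-f_\lambda\|_K\le6\log(2/\delta)\,\frac{\kappa M}{\sqrt m\,\lambda}.\tag{1.2}$$
If also $\|L_K^{-r}f_\rho\|_\rho\le R$ with $\frac12<r\le1$, they deduce [12, Theorem 2] that for a suitable $\lambda$,
$$\|f_{\mathbf z,\lambda}-f_\rho\|_K\le4\cdot3^{\frac{2r-1}{2r+1}}\log(2/\delta)\,\varepsilon_m,\qquad\varepsilon_m:=R^{\frac2{2r+1}}\Big(\frac{\kappa M}{\sqrt m}\Big)^{\frac{2r-1}{2r+1}}.\tag{1.3}$$
Minh's appendix to [12] extends this rate to $r\le\frac32$.

Later work treated general spectral algorithms [1] and brought in the eigenvalues of $L_K$ [3], [6]. Optimal orders in $\mathcal H_K$ under eigenvalue decay are due to Blanchard and Mücke [2] and Fischer and Steinwart [5]. There the upper and lower bounds differ by constants, and $\lambda$ must not be too small. Closest to our setting are the bounds in expectation of Dommel and Pichler [4] in $\mathcal H_K$, and those of Zhang [14] and Mourtada and Rosasco [10] in $L^2_{\rho_X}$. These are explicit upper bounds, but they do not identify the worst case.

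Our goal is to compute the worst case itself. To our knowledge it has not been determined before for either (1.2) or (1.3). Like those two estimates, our results are kernel independent. In this setting the powers of $m$ in (1.2) and (1.3) cannot be improved, although a particular kernel with fast eigenvalue decay enjoys the better rates of [2], [5].

## 2. Main Results on the Worst-Case Errors in $\mathcal H_K$

Fix $\kappa,M,R>0$. All suprema below run over all $X$, $K$ and $\rho$ as in Section 1 that satisfy the stated conditions. Put
$$\theta=\frac{\kappa^2}{\kappa^2+m\lambda},\qquad\Phi=\frac1\lambda\max_{s\le\theta}s(1-s)=\begin{cases}\dfrac{m\kappa^2}{(\kappa^2+m\lambda)^2},&m\lambda\ge\kappa^2,\\[2mm]\dfrac1{4\lambda},&m\lambda\le\kappa^2.\end{cases}\tag{2.1}$$

**Theorem 1.** *For every $m\ge1$ and $\lambda>0$,*
$$\sup\big\{E\|f_{\mathbf z,\lambda}-f_\lambda\|_K^2:\ Ey^2\le M^2\big\}=M^2\Phi.$$
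*Moreover, there are examples with $|y|=M$ in which $\|f_{\mathbf z,\lambda}-f_\lambda\|_K^2=M^2\Phi$ with probability arbitrarily close to $1$.*

The total error involves one more quantity, a maximum in one variable:
$$\Psi_r=\max_{0\le t\le\kappa^2}t^{2r-1}\beta(t),\qquad\beta(t)=\frac{(m\lambda+\kappa^2-t)^2+mt(\kappa^2-t)}{(m\lambda+\kappa^2+(m-1)t)^2}.\tag{2.2}$$
Here and below $0^0=1$. For $r\ge\frac12$, the condition $\|L_K^{-r}f_\rho\|_\rho\le R$ lets us write $f_\rho=L_K^{r-1/2}g$ with $\|g\|_K\le R$. We always use this representative of $f_\rho$ in $\mathcal H_K$.

**Theorem 2.** *Let $\frac12\le r\le1$. For every $m\ge1$, $\lambda>0$ and $\sigma\ge0$,*
$$\sup\big\{E\|f_{\mathbf z,\lambda}-f_\rho\|_K^2:\ \|L_K^{-r}f_\rho\|_\rho\le R,\ \sigma_\rho\le\sigma\big\}=R^2\Psi_r+\sigma^2\Phi.$$
*For $r>1$ the supremum lies between $R^2\Psi_r+\sigma^2\Phi$ and $(1+\min\{\theta,\frac4{27}\})R^2\Psi_r+\sigma^2\Phi$.*

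These values are also the first terms of confidence bounds, with no restriction on $m$ or $\lambda$.

**Theorem 3.** *Assume $|y|\le M$ almost surely and let $0<\delta<1$. With confidence $1-\delta$,*
$$\|f_{\mathbf z,\lambda}-f_\lambda\|_K\le M\sqrt\Phi+\frac{2\kappa M\sqrt{\log(1/\delta)}}{\sqrt m\,\lambda}.\tag{2.3}$$
*If $\|L_K^{-r}f_\rho\|_\rho\le R$ with $\frac12\le r\le1$, then with confidence $1-\delta$,*
$$\|f_{\mathbf z,\lambda}-f_\rho\|_K\le\sqrt{R^2\Psi_r+\sigma_\rho^2\Phi}+\sqrt{\frac{(3M^2+\kappa^2\|f_\rho\|_K^2)\log(1/\delta)}{m\lambda}}.\tag{2.4}$$
*For $r>1$, (2.4) holds with $(1+\theta)\Psi_r$ in place of $\Psi_r$.*

Let $q(m,\lambda,\delta)$ be the least number that can replace $6\log(2/\delta)$ in (1.2). By (2.3), $q\le1+2\sqrt{\log(1/\delta)}$. In the usual range of $\lambda$ much more is true. Define $z_\delta$ by $\mathrm{Prob}\{|Z|>z_\delta\}=\delta$, where $Z$ is standard normal.

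**Theorem 4.** *Let $m\to\infty$, with $\lambda=\lambda(m)\to0$ and $m\lambda\to\infty$. Then*
$$\lim q(m,\lambda,\delta)=1\qquad\text{for every }0.01\le\delta<1.$$
*For every $0<\delta<1$,*
$$\liminf q(m,\lambda,\delta)^2\ge\max_{0\le\tau\le1}\Big\{\tau^2+\frac4{27}\tau^3(1-\tau)z_\delta^2\Big\}.\tag{2.5}$$

At $95\%$ confidence the factor $6\log40\approx22.1$ in (1.2) thus becomes $1+o(1)$.

**Remark.** The right side of (2.5) exceeds $1$ when $z_\delta^2>27/2$, in particular when $\delta\le2\cdot10^{-4}$. So some restriction on $\delta$ is needed in the first assertion. Taking $\tau=\frac34$ gives $\liminf q\ge z_\delta/8$, so the order $\sqrt{\log(1/\delta)}$ in (2.3) is optimal. We do not determine the limit of $q$ for $\delta<0.01$, and we do not claim that the constants in the last terms of (2.3) and (2.4) are optimal.

For the rate (1.3) we get the best constant at every confidence level. Write
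$$a=2r-1,\qquad c_a=\sup_{s>0}\frac{s^a}{(1+s)^2}=\frac{a^a(2-a)^{2-a}}4,\qquad C_r=\sqrt{1+\frac2a}\,\Big(\frac{ac_a}2\Big)^{\frac1{a+2}}.$$

**Corollary 1.** *Let $\frac12<r\le\frac32$, and assume $|y|\le M$ and $\|L_K^{-r}f_\rho\|_\rho\le R$. Take $\lambda=(2\kappa^2M^2/(ac_aR^2m))^{1/(2r+1)}$. If $\log(1/\delta)=o(m^{1/(2r+1)})$, then with confidence $1-\delta$,*
$$\|f_{\mathbf z,\lambda}-f_\rho\|_K\le(C_r+o(1))\,\varepsilon_m,$$
*uniformly in $K$ and $\rho$. Conversely, for any $C<C_r$ and any sequence $\lambda(m)>0$, there are pairs $(K_m,\rho_m)$ satisfying the assumptions for which the error exceeds $C\varepsilon_m$ with probability tending to $1$.*

For $r=1$ we have $C_1=\sqrt3/2$, while the constant in (1.3) is about $21.3$ at $\delta=0.05$.

## 3. The Sample Error by a Variational Argument

From now on $n=m\lambda$ and $L=L_K$. Norms and inner products without subscript are those of $\mathcal H_K$, and $\widehat E$ is the average over the sample. The **sampling operator** is $S_{\mathbf x}f=(f(x_i))_{i=1}^m$, with adjoint $S_{\mathbf x}^Tc=\sum_ic_iK_{x_i}$. Set
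$$L_{\mathbf x}=\tfrac1mS_{\mathbf x}^TS_{\mathbf x},\qquad T_{\mathbf x}=\lambda(L_{\mathbf x}+\lambda I)^{-1}.$$
The normal equation of (1.1) reads
$$nf_{\mathbf z,\lambda}=\sum_i(y_i-f_{\mathbf z,\lambda}(x_i))K_{x_i},\qquad\text{that is,}\qquad f_{\mathbf z,\lambda}=\tfrac1nT_{\mathbf x}S_{\mathbf x}^T\mathbf y.\tag{3.1}$$
Since $t/(t+\lambda)^2\le1/(4\lambda)$,
$$\|T_{\mathbf x}\|\le1,\qquad\|S_{\mathbf x}T_{\mathbf x}\|=\|T_{\mathbf x}S_{\mathbf x}^T\|\le\sqrt n/2.\tag{3.2}$$
Put $\epsilon=y-f_\lambda(x)$ and $h=f_{\mathbf z,\lambda}-f_\lambda$. The definition of $f_\lambda$ gives
$$E(\epsilon K_x)=\lambda f_\lambda,\qquad E(\epsilon f_\lambda(x))=\lambda\|f_\lambda\|^2.\tag{3.3}$$

**Proof of Theorem 1.** Take the inner product of the first equation in (3.1) with $h-f_\lambda$:
$$\lambda(\|h\|^2-\|f_\lambda\|^2)=\widehat E[(\epsilon-h)(h-f_\lambda)]=\widehat E[yh-h^2-\epsilon f_\lambda].$$
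Let $G=E\widehat E[yh]$. By (3.3) and the Cauchy–Schwarz inequality,
$$\lambda E\|h\|^2=G-E\widehat E[h^2]\le G-G^2/M^2.\tag{3.4}$$
In view of (2.1), it suffices to prove $G\le\theta M^2$.

Let $J=E(y\epsilon)=E\epsilon^2+\lambda\|f_\lambda\|^2$. This is the minimum of the regularized risk, so $J\le M^2$. Let $A=S_{\mathbf x}S_{\mathbf x}^T+nI$. The residuals $\epsilon_i-h(x_i)$ form the vector $nA^{-1}\mathbf y$. Hence, for every real $s$,
$$J-G=\lambda E(\mathbf y^TA^{-1}\mathbf y)\ge\lambda E\big(2s\,\mathbf y^T\boldsymbol\epsilon-s^2\boldsymbol\epsilon^TA\boldsymbol\epsilon\big).$$
We have $E\,\mathbf y^T\boldsymbol\epsilon=mJ$. By independence and (3.3),
$$E\,\boldsymbol\epsilon^TA\boldsymbol\epsilon\le m(\kappa^2+n)E\epsilon^2+m(m-1)\lambda^2\|f_\lambda\|^2\le m(\kappa^2+n)J.$$
The choice $s=1/(\kappa^2+n)$ gives $J-G\ge(1-\theta)J$. So $G\le\theta M^2$, as required.

For the lower bound let $\rho_X$ be uniform on $N$ points, and let $K(x,x')=k\,\delta_{xx'}$ with $k=\min\{\kappa^2,n\}$. Let $y=\pm M$ with equal probabilities, independently of $x$. Then $f_\rho=f_\lambda=0$. As $N\to\infty$, the $x_i$ are distinct with probability tending to $1$. In that case $f_{\mathbf z,\lambda}=\sum_iy_iK_{x_i}/(k+n)$, whose squared norm is $mkM^2/(k+n)^2=M^2\Phi$. ∎

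## 4. The Total Error by an Operator Inequality

The main task is to bound $E\,T_{\mathbf x}^2$ by a function of $L$. For $0\le t\le\kappa^2$ put
$$D=n+\kappa^2+(m-1)t,\qquad u=\frac nD,\qquad v=\frac{\kappa^2-t}D,\qquad w=\frac{mt}D.$$
These functions of $t$ satisfy
$$u+v+w=1,\qquad\frac{tu}\lambda=w,\qquad\frac{t(\kappa^2-t)u^2}{m\lambda^2}=vw,\tag{4.1}$$
$$\beta=(u+v)^2+vw=u+v-uw=u^2+(1+u)v.\tag{4.2}$$
For a constant $c\ge0$ define
$$\beta_c=\beta+\frac{v(u-c)^2}{1+2c}.$$
Lemma 1 bounds $E\,T_{\mathbf x}^2$ by each of the operators $\beta_c(L)$. Lemma 2 shows that for the right $c$, the added term does not raise the maximum in (2.2).

**Lemma 1.** *For every $f\in\mathcal H_K$ and $c\ge0$, we have $E\|T_{\mathbf x}f\|^2\le\langle f,\beta_c(L)f\rangle$.*

**Proof.** Write $u,v,w,\beta$ also for the commuting operators $u(L),v(L),w(L),\beta(L)$. By continuity in $\kappa$ we may assume $\sup_xK(x,x)<\kappa^2$, so that $v$ is invertible. Set
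$$p=T_{\mathbf x}f,\qquad\Delta=Ep-(u+v)f,\qquad\Lambda=E\|p\|^2-\langle f,\beta f\rangle.$$
Since $L_{\mathbf x}p=\lambda(f-p)$, for every nonrandom $g$ we have
$$E\langle p,L_{\mathbf x}g\rangle=\lambda\langle wf-\Delta,g\rangle,\qquad E\langle p,L_{\mathbf x}p\rangle=\lambda\big(\langle f,Ep\rangle-E\|p\|^2\big).\tag{4.3}$$

We derive two inequalities. The first comes from $L_{\mathbf x}\ge0$. By (4.1)–(4.3),
$$\begin{aligned}0&\le\lambda^{-1}E\langle p-uf,L_{\mathbf x}(p-uf)\rangle\\&=\langle f,(u+v)f+\Delta\rangle-E\|p\|^2-2\langle wf-\Delta,uf\rangle+\langle f,uwf\rangle\\&=\langle(1+2u)f,\Delta\rangle-\Lambda.\end{aligned}\tag{4.4}$$

For the second, take $g=f+v^{-1}\Delta$ and the centered random vector $\eta=\lambda^{-1}(L_{\mathbf x}-L)ug$. For any nonrandom $k\in\mathcal H_K$, independence gives
$$E\|(L_{\mathbf x}-L)k\|^2=\tfrac1m\big(E[k(x)^2K(x,x)]-\|Lk\|^2\big)\le\tfrac1m\langle k,L(\kappa^2-L)k\rangle.$$
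So $E\|\eta\|^2\le\langle g,vwg\rangle$ by (4.1). Also, by (4.3),
$$E\langle p,\eta\rangle=\langle wf-\Delta,ug\rangle-\langle(u+v)f+\Delta,wg\rangle=-\langle vwf+(u+w)\Delta,g\rangle.$$
Therefore
$$\begin{aligned}0&\le E\|p-Ep+\eta\|^2\\&\le E\|p\|^2-\|(u+v)f+\Delta\|^2-2\langle vwf+(u+w)\Delta,g\rangle+\langle g,vwg\rangle\\&=\Lambda-2\langle(1+u)f,\Delta\rangle-\langle\Delta,(1+u)v^{-1}\Delta\rangle.\end{aligned}\tag{4.5}$$

Multiply (4.4) by $2+2c$ and (4.5) by $1+2c$, and add. Since $u\ge0$, we obtain
$$\Lambda\le2\langle(u-c)f,\Delta\rangle-(1+2c)\langle\Delta,v^{-1}\Delta\rangle\le\frac{\langle f,v(u-c)^2f\rangle}{1+2c}.\qquad∎$$

**Lemma 2.** *If $0\le a=2r-1\le1$, there is $c\ge0$ such that $t^a\beta_c(t)\le\Psi_r$ for all $0\le t\le\kappa^2$.*

**Proof.** If $m=1$, then $u$ is constant and we take $c=u$. Let $m\ge2$. We use $u$, which runs over a compact interval of positive numbers, as the variable. Then
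$$v=\alpha u-\alpha_0,\qquad\alpha=\frac{\kappa^2+\lambda}{(m-1)\lambda},\qquad\alpha_0=\frac1{m-1}.$$
Write $t^a\beta=\psi(u)H(u)$, where
$$\psi(u)=ut^a=u^{1-a}(\lambda w)^a,\qquad H(u)=\frac\beta u=(1+\alpha)u+\alpha-\alpha_0-\frac{\alpha_0}u.$$
The function $\psi$ is a weighted geometric mean of two nonnegative affine functions, so it is concave. The function $H$ is positive and concave, and $H'\ge1+\alpha$.

Let $c$ maximize $\psi H$, so that $\psi(c)H(c)=\Psi_r$. Fix $u$ and put $s=H'(c)(u-c)/H(c)$. For $0\le e\le1$, concavity of $\psi$ gives
$$[(1-e)\psi(c)+e\psi(u)]\,H(c+e(u-c))\le\psi(c)H(c).$$
Differentiating at $e=0$ yields $0\le\psi(u)\le\psi(c)(1-s)$. We also have $H(u)\le H(c)(1+s)$ and $v/u\le\alpha$. Hence
$$\begin{aligned}t^a\beta_c&\le\psi(c)(1-s)\Big[H(c)(1+s)+\frac{\alpha(u-c)^2}{1+2c}\Big]\\&=\Psi_r+\frac{\psi(c)(u-c)^2}{H(c)}\Big[\frac{\alpha H(c)(1-s)}{1+2c}-H'(c)^2\Big].\end{aligned}$$
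Finally,
$$H(c)(1-s)\le H(c)+cH'(c)=2(1+\alpha)c+\alpha-\alpha_0\le(1+\alpha)(1+2c).$$
So the last bracket is at most $\alpha(1+\alpha)-(1+\alpha)^2<0$. ∎

**Proof of Theorem 2.** Let $k_i=T_{\mathbf x}K_{x_i}/n$, and let $\sigma^2(x)$ be the conditional variance of $y$. By (3.1),
$$f_{\mathbf z,\lambda}-f_\rho=-T_{\mathbf x}f_\rho+\sum_i(y_i-f_\rho(x_i))k_i.$$
Since $(S_{\mathbf x}^TS_{\mathbf x}+nI)k_i=K_{x_i}$, the number $s=k_i(x_i)$ satisfies $n\|k_i\|^2\le s-s^2$. Together with $s^2\le\kappa^2\|k_i\|^2$ this forces $s\le\theta$. Thus $\|k_i\|^2\le\Phi/m$, and
$$E\big(\|f_{\mathbf z,\lambda}-f_\rho\|^2\,\big|\,\mathbf x\big)=\|T_{\mathbf x}f_\rho\|^2+\sum_i\sigma^2(x_i)\|k_i\|^2\le\|T_{\mathbf x}f_\rho\|^2+\frac\Phi m\sum_i\sigma^2(x_i).\tag{4.6}$$
The last term has expectation $\sigma_\rho^2\Phi$.

By Lemma 1, $E\|T_{\mathbf x}f_\rho\|^2\le R^2\max_tt^a\beta_c(t)$ for every $c\ge0$. For $r\le1$, Lemma 2 gives the upper bound. For $r>1$ take $c=0$. The ratio $vu^2/\beta$ is at most $v\le\theta$. By (4.2) it increases with $v$ for fixed $u$, and $v\le1-u$, so it is also at most $u^2(1-u)\le4/27$.

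For the lower bound fix $0<t<\kappa^2$. Let $X$ be the union of two disjoint sets $X_1,X_2$ of $N$ points each, with masses $1-1/N$ and $1/N$ spread uniformly. On $X_1$ let
$$K(x,x')=t+(\kappa^2-t)\delta_{xx'}.\tag{4.7}$$
On $X_2$ use the kernel from the proof of Theorem 1, and let $K=0$ between the two sets. Put $y=R((1-1/N)t)^r$ on $X_1$, and $y=\pm\sigma\sqrt N$ with equal probabilities on $X_2$. Then $\sigma_\rho=\sigma$.

Let $t_N=t+(\kappa^2-t)/N$. The indicator $\chi$ of $X_1$ has $\|\chi\|^2=1/t_N$ and $L\chi=(1-1/N)t_N\chi$. So the source condition holds. With probability tending to $1$ as $N\to\infty$, the $x_i$ are distinct points of $X_1$. Then $T_{\mathbf x}\chi=\chi-D^{-1}\sum_iK_{x_i}$, and
$$\|T_{\mathbf x}\chi\|^2=\frac1{t_N}-\frac{2m}D+\frac{m(D-n)}{D^2}\longrightarrow\frac{1-w-uw}t=\frac{\beta(t)}t.$$
Hence $\liminf E\|T_{\mathbf x}f_\rho\|^2\ge R^2t^{2r-1}\beta(t)$.

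If $x_i\in X_2$ occurs only once in the sample, then $\|k_i\|^2=\Phi/m$. Therefore
$$E\sum_i\sigma^2(x_i)\|k_i\|^2\ge(1-N^{-2})^{m-1}\sigma^2\Phi.$$
Use the equality in (4.6), let $N\to\infty$, and take the supremum over $t$. ∎

The diagonal part of (4.7) acts as extra regularization, an effect familiar from high-dimensional regression [13]. Theorem 2 shows that for $r\le1$ no kernel is worse than these examples.

## 5. Probability Estimates by a Transportation Inequality

The following lemma is a form of Marton's inequality [8]; see also Samson [11]. We include their coupling argument because we need weights at both points.

**Lemma 3.** *Let $P=P_1\times\dots\times P_m$ be a product of Borel probability measures on Polish spaces. Let $F$ be bounded and measurable, with*
$$F(\omega)-F(\omega')\le\sum_{i:\,\omega_i\ne\omega_i'}\big(\gamma_i(\omega)+\gamma_i'(\omega')\big)$$
*for measurable weights satisfying $\sum_i\gamma_i^2\le V$ and $\sum_i\gamma_i'^2\le V'$. Then*
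$$\log Ee^{s(F-EF)}\le(V+V')s^2/2,\qquad s>0.$$
*In particular, $F\le EF+\sqrt{2(V+V')\log(1/\delta)}$ with confidence $1-\delta$.*

**Proof.** Let $\omega$ have the law $Q$ with density proportional to $e^{sF}$. Let $\phi_i$ be the density of $\omega_i$ with respect to $P_i$, given $\omega_1,\dots,\omega_{i-1}$. Given $\omega$, and independently for each $i$, put $\omega_i'=\omega_i$ with probability $\min\{1,1/\phi_i(\omega_i)\}$. Otherwise draw $\omega_i'$ from the density proportional to $(1-\phi_i)_+$.

Given all earlier pairs, $\omega_i'$ has law $P_i$. So $\omega'$ has law $P$. The event $\omega_i\ne\omega_i'$ has probability $\pi_i=(1-1/\phi_i(\omega_i))_+$ given $\omega$. It has probability $\pi_i'=(1-\phi_i(\omega_i'))_+$ given $\omega'$ and $\omega_1,\dots,\omega_{i-1}$.

Let $\mathcal D$ be the relative entropy of $Q$ with respect to $P$. The elementary inequality
$$(\phi-1)_+^2/\phi+(1-\phi)_+^2\le2(\phi\log\phi-\phi+1)$$
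and the chain rule give $E\sum_i(\pi_i^2+\pi_i'^2)\le2\mathcal D$. By Cauchy–Schwarz,
$$E_QF-E_PF\le E\sum_i\big(\gamma_i(\omega)\pi_i+\gamma_i'(\omega')\pi_i'\big)\le\sqrt{2(V+V')\mathcal D}.$$
Thus $\log E_Pe^{s(F-E_PF)}=s(E_QF-E_PF)-\mathcal D\le(V+V')s^2/2$. Markov's inequality gives the last assertion. ∎

**Proof of Theorem 3.** Let $\mathbf z,\mathbf z'$ differ on the index set $\mathcal I$. Let $e_i,e_i'$ be their residuals, and put $d=f_{\mathbf z,\lambda}-f_{\mathbf z',\lambda}$. By (3.1),
$$n\|d\|^2=-\sum_{i\notin\mathcal I}d(x_i)^2+\sum_{i\in\mathcal I}\big(e_id(x_i)-e_i'd(x_i')\big),$$
so $\|d\|\le\frac\kappa n\sum_{i\in\mathcal I}(|e_i|+|e_i'|)$. Comparison with $f=0$ in (1.1) gives $\sum_ie_i^2\le mM^2$. Hence Lemma 3 applies to $\|f_{\mathbf z,\lambda}-f_\lambda\|$ with $V=V'=\kappa^2M^2/(m\lambda^2)$. Together with Theorem 1 this proves (2.3).

For (2.4), let $F=\|f_{\mathbf z,\lambda}-f_\rho\|$ and first fix $\mathbf x$. Let $g$ be the direction of $f_{\mathbf z,\lambda}-f_\rho$, where the direction of a vector is its normalization, or $0$ if it vanishes. Then
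$$F(\mathbf y)-F(\mathbf y')\le\frac1n\sum_i(y_i-y_i')(T_{\mathbf x}g)(x_i).$$
By (3.2), Lemma 3 applies conditionally on $\mathbf x$ with $V=M^2/n$ and $V'=0$.

By (4.6), $E(F|\mathbf x)\le G(\mathbf x)$, where $G(\mathbf x)$ is the norm of
$$\Big(T_{\mathbf x}f_\rho,\ \big(\sqrt{\Phi/m}\,\sigma(x_i)\big)_{i=1}^m\Big)\in\mathcal H_K\oplus\mathbb R^m.$$
Now let $(g,b)$ be the direction of this vector. We have $T_{\mathbf x}-T_{\mathbf x'}=\lambda^{-1}T_{\mathbf x}(L_{\mathbf x'}-L_{\mathbf x})T_{\mathbf x'}$, $\Phi/m\le1/(4n)$ and $0\le\sigma(x)\le M$. It follows that
$$G(\mathbf x)-G(\mathbf x')\le\sum_{i:\,x_i\ne x_i'}\Big(\frac{\kappa\|f_\rho\|}n|(T_{\mathbf x}g)(x_i)|+\frac{M|b_i|}{2\sqrt n}+\frac\kappa n|(T_{\mathbf x'}f_\rho)(x_i')|\Big).$$
By (3.2) and $\|g\|^2+|b|^2\le1$, Lemma 3 applies to $G$ with
$$V=\frac{\kappa^2\|f_\rho\|^2+M^2}{4n},\qquad V'=\frac{\kappa^2\|f_\rho\|^2}{4n}.$$
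Combining the two exponential bounds gives
$$\log Ee^{s(F-EG)}\le\frac{s^2}2\cdot\frac{5M^2+2\kappa^2\|f_\rho\|^2}{4n}.$$
The proof of Theorem 2 bounds $EG^2$, and (2.4) follows by Markov's inequality. ∎

**Proof of Corollary 1.** Put $\lambda'=\lambda+\kappa^2/m$. By (4.2),
$$\beta(t)\le\Big(\frac{\lambda'}{t+\lambda'}\Big)^2+\frac{\kappa^2}{m(t+\lambda)},\qquad\text{so}\qquad\Psi_r\le c_a\lambda'^a+\frac{\kappa^2}m\max\{\lambda^{a-1},\kappa^{2a-2}\}.$$
For the stated $\lambda$, this bound is $(1+o(1))c_a\lambda^a$, and $\theta\to0$. That $\lambda$ minimizes $R^2c_a\lambda^a+\kappa^2M^2/(m\lambda^2)$, and the minimum is $C_r^2\varepsilon_m^2$. Since $\|f_\rho\|\le\kappa^aR$, the last term of (2.4) is $O(\varepsilon_m\sqrt{\lambda\log(1/\delta)})=o(\varepsilon_m)$. This proves the upper bound.

For the converse, by passing to subsequences we may assume $m^{1/(a+2)}\lambda(m)\to\ell\in[0,\infty]$. If $\ell=0$, then $\Phi/\varepsilon_m^2\to\infty$ and the example in Theorem 1 suffices.

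If $\ell>0$, fix $s>0$ and put $t=sm^{-1/(a+2)}$. Use the kernel (4.7) on $N$ equally likely points, with $y=\pm M$ of constant mean $f_\rho=Rt^r$. Let $\bar y$ be the sample mean. When the $x_i$ are distinct,
$$f_{\mathbf z,\lambda}-f_\rho=\Big(\frac{\bar y}D\sum_iK_{x_i}-f_\rho\Big)+\frac{\sum_i(y_i-\bar y)K_{x_i}}{n+\kappa^2-t}.$$
The two terms are orthogonal. Projecting the first onto the constants gives
$$\|f_{\mathbf z,\lambda}-f_\rho\|^2\ge\frac1{t_N}\Big(Rt^r-\frac{mt_N\bar y}D\Big)^2+\frac{m(\kappa^2-t)(M^2-\bar y^2)}{(n+\kappa^2-t)^2}.$$
Take $N=m^3$. Then $t_N/t\to1$, and the $x_i$ are distinct with probability tending to $1$. Since $\sqrt m\,t^r\to\infty$, we have $\bar y/(Rt^r)\to1$ in probability. So $m^{a/(a+2)}$ times the right side tends in probability to
$$\frac{R^2s^a}{(1+s/\ell)^2}+\frac{\kappa^2M^2}{\ell^2}.$$
Its supremum over $s$ is $R^2c_a\ell^a+\kappa^2M^2/\ell^2$, which is at least the constant $m^{a/(a+2)}C_r^2\varepsilon_m^2$. A suitable $s$ completes the proof. ∎

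## 6. The Best Constant at a Fixed Confidence

The idea behind Theorem 4 is that the sample error can fluctuate appreciably only if $f_\lambda$ is large, and a large $f_\lambda$ lowers its mean.

**Proof of Theorem 4.** Replacing $(K,y,\lambda)$ by $(K/\kappa^2,y/M,\lambda/\kappa^2)$, we may assume $\kappa=M=1$. All $O$ and $o$ terms in Steps 1–3 are uniform in $K$ and $\rho$. Put
$$T=\lambda(L+\lambda I)^{-1},\qquad\xi=\epsilon K_x-\lambda f_\lambda,\qquad\zeta=T\xi,\qquad\nu=\lambda\|f_\lambda\|^2,\qquad B=1+\sqrt{\nu/\lambda}.$$
By (3.3), $E\xi=0$ and
$$E\epsilon^2+2\nu+\|f_\lambda\|_\rho^2=Ey^2\le1.\tag{6.1}$$
Hence $|\epsilon|\le B$, $\|\zeta\|\le2B$, $E\|\zeta\|^2\le E\|\xi\|^2\le1$ and $B^2/m\to0$. Note also that $TLT=\lambda T(I-T)\le\lambda/4$.

*Step 1: linearization.* As in [12, (3.4)], $\lambda h=T_{\mathbf x}\widehat E\xi$. With $A_i=K_{x_i}\otimes K_{x_i}$, the resolvent identity gives
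$$\widehat E\zeta-\lambda h=\frac1{\lambda m^2}T_{\mathbf x}\sum_{i,j}(A_i-L)\zeta_j.$$
Terms with $i\ne j$ are uncorrelated unless they involve the same unordered pair. So their sum has mean square at most $2m^2E\langle\zeta,L\zeta\rangle\le m^2\lambda/2$.

For the diagonal, $\sum_iA_i\zeta_i=S_{\mathbf x}^T(\zeta_i(x_i))_i$, so (3.2) gives $E\|T_{\mathbf x}\sum_iA_i\zeta_i\|^2\le m^2\lambda/4$. Also $E\|L\sum_i\zeta_i\|^2\le m\lambda^2$. Therefore $mE\|\widehat E\zeta-\lambda h\|^2=O(1/n)$.

The variance of $\widehat E\|\zeta\|^2$ is at most $4B^2/m$. It follows that
$$m\lambda^2\|h\|^2=E\|\zeta\|^2+U+o_P(1),\qquad U=\frac1m\sum_{i\ne j}\langle\zeta_i,\zeta_j\rangle.\tag{6.2}$$

*Step 2: the fourth moment of $U$.* Let $\Gamma=E(\epsilon^2\,TK_x\otimes TK_x)$. It dominates the covariance operator $\Sigma$ of $\zeta$, so $E\|\zeta\|^2\le\operatorname{Tr}\Gamma\le1$.

In the expansion of $EU^4$, a term vanishes unless every index occurs at least twice. Terms with $k\le3$ distinct indices contribute $O(m^{k-4}B^{8-2k})=o(1)$. For $k=4$ there are $60$ pairings of the eight positions. Of these, $12$ give $(\operatorname{Tr}\Sigma^2)^2$ and $48$ give $\operatorname{Tr}\Sigma^4$. In terms of the Hilbert–Schmidt norm,
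$$EU^4\le60\|\Gamma\|_{HS}^4+o(1).\tag{6.3}$$

*Step 3: comparison of the fluctuation with the mean.* Write $\Gamma=\Gamma_0+\Gamma_1$ according as $|\epsilon|\le10$ or $|\epsilon|>10$. Since $\Gamma_0\le100\,TLT\le25\lambda$ and $\operatorname{Tr}\Gamma_0\le1$, we have $\|\Gamma_0\|_{HS}\le5\sqrt\lambda$.

Define a positive measure $\mu$ on $[0,1]$, of mass at most $1$, by
$$\int\phi\,d\mu=E\big[\mathbf 1_{|\epsilon|>10}\,\epsilon^2\langle K_x,\phi(T)K_x\rangle\big],$$
and put $W=\int s^3(1-s)\,d\mu$. From $\Gamma_1\le\lambda B^2T(I-T)$ we get $\|\Gamma_1\|_{HS}^2\le\lambda B^2W$. So
$$\|\Gamma\|_{HS}\le\sqrt{\nu W}+6\sqrt\lambda.$$
Where $|\epsilon|>10$ we have $|f_\lambda(x)|\ge0.9|\epsilon|$. Using (6.1) and $K(x,x)\le1$,
$$1-\operatorname{Tr}\Gamma\ge2\nu+\|f_\lambda\|_\rho^2+E\big[\epsilon^2(1-\|TK_x\|^2)\big]\ge2\nu+\int(1.81-s^2)\,d\mu.$$
The maximum of $s^2+10s^3(1-s)$ on $[0,1]$ is attained at $(15+\sqrt{305})/40$ and is less than $1.7$. Hence
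$$1-\operatorname{Tr}\Gamma\ge2\nu+10W\ge\sqrt{80\nu W}\ge\sqrt{80}\,\|\Gamma\|_{HS}-o(1).\tag{6.4}$$
For fixed $\eta>0$, (6.2)–(6.4) and Markov's inequality give
$$\mathrm{Prob}\{m\lambda^2\|h\|^2>1+2\eta\}\le\frac{60\|\Gamma\|_{HS}^4+o(1)}{(1-\operatorname{Tr}\Gamma+\eta)^4}+o(1)\le\frac{60}{6400}+o(1).$$
This is eventually below $0.01$. So $\limsup q\le1$ when $\delta\ge0.01$.

*Step 4: the lower bound.* Fix $b>0$ and orthonormal vectors $e_0,\dots,e_N$. On $X=\{0,\dots,N\}$ let $K$ be the Gram matrix of
$$K_0=e_0,\qquad K_j=b\sqrt\lambda\,e_0+\sqrt{1-b^2\lambda}\,e_j\quad(j\ge1).$$
Give the point $0$ mass $\lambda/2$ and output $0$. Give the other points equal masses and output $1$.

Suppose that $k$ sample points equal $0$ and the others are distinct. Minimizing (1.1) first over the coefficients of $e_1,\dots,e_N$ gives
$$\omega:=\sqrt\lambda\,\langle f_{\mathbf z,\lambda},e_0\rangle=\frac{b\gamma}{1+k/n+b^2\gamma},\qquad\gamma=\Big(1-\frac km\Big)\frac n{n+1-b^2\lambda}.$$
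Each sampled $e_j$ has coefficient $\sqrt{1-b^2\lambda}\,(1-b\omega)/(n+1-b^2\lambda)$, and the others have coefficient $0$.

As $N\to\infty$, the part of $f_\lambda$ orthogonal to $e_0$ tends to $0$ in norm. Also $\sqrt\lambda\langle f_\lambda,e_0\rangle$ tends to the expression for $\omega$ with $(k/n,\gamma)$ replaced by $(\frac12,1-\frac\lambda2)$.

Let $N$ grow fast enough with $m$. The variable $k$ is binomial with mean $n/2$. So $\sqrt n(k/n-\frac12)$ converges in law to $Z/\sqrt2$, while $\gamma=1-\frac\lambda2+o_P(n^{-1/2})$. With $\tau=3/(3+2b^2)$, the delta method shows that $m\lambda^2\|h\|^2$ converges in law to
$$\tau^2+\frac{b^2Z^2}{2(\frac32+b^2)^4}=\tau^2+\frac4{27}\tau^3(1-\tau)Z^2.$$
Every $\tau\in(0,1)$ arises in this way, which proves (2.5). In particular $\liminf q\ge1$. ∎

## 7. Noise-Free Distributions

When $\sigma_\rho=0$, Smale and Zhou obtain the rate $m^{-(2r-1)/(2r+1)}$ [12, Corollary 3]. Noise-free rates under eigenvalue assumptions are studied in [7]. Since Theorem 2 puts no restriction on $\lambda$, we can let $\lambda\to0$. Then $f_{\mathbf z,\lambda}$ tends to the minimal norm interpolant $f_{\mathbf z,0}$, which turns out to be exactly optimal.

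**Corollary 2.** *Let $\frac12\le r\le1$ and $m\ge1$. Over all $K$ and $\rho$ with $\sigma_\rho=0$ and $\|L_K^{-r}f_\rho\|_\rho\le R$,*
$$\sup E\|f_{\mathbf z,0}-f_\rho\|_K^2=R^2\max_{0\le t\le\kappa^2}\frac{t^{2r-1}(\kappa^2-t)}{\kappa^2+(m-1)t}\le R^2\Big(\frac{\kappa^2}m\Big)^{2r-1}.$$
*No algorithm based on $\mathbf z$, $K$, $r$ and $R$ has a smaller worst-case mean square error.*

**Proof.** The upper bound follows from Theorem 2 by letting $\lambda\to0$. The last inequality follows from $(\kappa^2-t)/(\kappa^2+(m-1)t)\le\min\{1,\kappa^2/(mt)\}$.

For the lower bound fix $0<t<\kappa^2$, and take the linear kernel on the sphere of radius $\kappa$ in $\mathbb R^N$. Draw a unit vector $e$ uniformly. Let $\rho_X$ be uniform on $\{x:x\cdot e=\sqrt t\}$, and let $f_\rho=Rt^{r-1/2}e$. Since $Le=te$, the source condition holds. All outputs equal $Rt^r$.

The joint law of $(e,x_1,\dots,x_m)$ is orthogonally invariant, so $E(e|\mathbf x)$ has an equivariant version. This version is fixed by the reflection in the span $\mathcal V$ of the $x_i$, and therefore lies in $\mathcal V$. The conditional mean minimizes the mean square error. So every algorithm has mean square error, averaged over $e$, at least $R^2t^{2r-1}E\operatorname{dist}(e,\mathcal V)^2$.

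As $N\to\infty$, the Gram matrix $\mathbf K$ of the $x_i$ tends in probability to $t\mathbf 1\mathbf 1^T+(\kappa^2-t)I$. Hence
$$\operatorname{dist}(e,\mathcal V)^2=1-t\,\mathbf 1^T\mathbf K^{-1}\mathbf 1\longrightarrow\frac{\kappa^2-t}{\kappa^2+(m-1)t}.$$
Bounded convergence and the supremum over $t$ finish the proof. ∎

For $r=1$ the optimal root mean square error is $\kappa R/(1+\sqrt m)$. The same factor appears in Mathé's theorem on optimal Monte Carlo integration [9].
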